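\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\uA}{\underline{A}}
\newcommand{\uB}{\underline{B}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Bandwidth-Optimal Min-Plus and Boolean Matrix Multiplication\\ for Slowly Growing Numbers of Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bandwidth cost of an algorithm on $P$ processors scales perfectly if it is proportional to $1/P$. Ballard, Demmel, Holtz, Lipshitz, and Schwartz (2012) proved that classical multiplication of $n\times n$ matrices costs $\Omega(n^2/P^{2/3})$ words with any amount of memory, and they extended this bound to algorithms for all-pairs shortest paths.

We show that no such bound holds for the shortest-path and reachability problems themselves. Our algorithms are randomized, and we count communication but not local computation. For integer weights that fill a word of $w$ bits, where $\log n\le w\le n^{1/24}$, we compute exact min-plus products and all-pairs distances with $O(n^2/P)$ words per processor whenever $P\le w^3/\log^9 w$. We compute Boolean products and transitive closures with $O(n^2/P)$ bits per processor whenever $P\le 2^{c\log^* n}$, for a constant $c>0$. These costs are optimal for balanced data layouts once $P$ exceeds a constant.
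\end{abstract}

\section{Introduction}

Ballard et al.\ \cite{BDHLS} showed that a load-balanced classical matrix multiplication algorithm which starts with one copy of its input must communicate $\Omega(n^2/P^{2/3})$ words. No amount of local memory helps, so the cost cannot keep falling like $1/P$. They carried the bound over to other computations with three nested loops, including all-pairs shortest paths (APSP), and suggested that for some of these it could be strengthened. For APSP, and for the min-plus product $C_{ik}=\min_j(A_{ij}+B_{jk})$ on which it rests, the bound is attained \cite{ACS,Tiskin,SBD}. The natural strengthening that remains is to prove it for all algorithms. We show that this is impossible, even with $2/3$ replaced by any exponent less than $1$.

In fact we determine the bandwidth cost of these problems when $n$ is large compared with $P$. For weights of $w=\Theta(\log n)$ bits it is $\Theta(n^2/P)$ words, the cost of redistributing the input once, for $P$ from a constant up to $(\log n)^{3-o(1)}$. The range grows with the word length. For Boolean matrices the cost is $\Theta(n^2/P)$ bits, in a much shorter but still unbounded range. The exponent $2/3$ could already be improved in the Boolean case by parallelizing fast matrix multiplication \cite{CAPS,CKKLPS}. That approach gives exponents approaching $2/\omega$, which is $8/9$ under the current bound $\omega\le 9/4$ \cite{OpenAI}, and it would reach $1$ only if $\omega=2$. For min-plus products, sequential algorithms with exponent slightly below $3$ have recently been found \cite{AVW}. We know of no earlier algorithm with bandwidth cost $O(n^2/P)$ for either product.

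Our statements concern bandwidth only. Perfect strong scaling in the sense of \cite{BDHLS} also requires the computation time to scale. Our local computations take polynomial time, but that time does not scale, and the algorithms are not practical.

Both algorithms begin by broadcasting a small part of the input. From it, every processor derives the same short list of triples $(i,j,k)$ that can still affect the product. In the Boolean case, the triangle removal lemma shows that a few matrix positions meet all these triples. In the min-plus case, each processor takes a subcube of triples, as in the classical algorithm, but does not receive the entries that belong to it. It finds its minima from $O(\log^3 w)$ bits per entry, and only the final winners are fetched in full.

Section~\ref{sec:tools} gives two tools that the algorithms share. Sections~\ref{sec:minplus} and~\ref{sec:boolean} treat the min-plus and Boolean products. Section~\ref{sec:scaling} proves the matching lower bound and passes to APSP and transitive closure, and Section~\ref{sec:open} lists what remains open. Table~\ref{tbl:summary} collects the results.

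\section{Communication Upper Bounds}

Processors exchange point-to-point messages in supersteps. The \emph{bandwidth cost} is the sum, over supersteps, of the largest amount of data that a processor sends or receives. It includes a self-delimiting header on each message, giving its sender, superstep, and length. In our algorithms the headers are of lower order. The data layout is fixed in advance and is \emph{balanced}: each processor starts with $O(n^2/P)$ input entries and must deliver $O(n^2/P)$ output entries. Local memory and computation are not charged, and the processors share random bits.

An algorithm succeeds \emph{with high probability} if, on every input, it is correct and within the stated cost with probability $1-2^{-\Omega(\log^2 n)}$. Logarithms are to base $2$, indices run from $0$ to $n-1$, $n$ is sufficiently large, and $P\le\sqrt n$. Data known to all processors is called \emph{public}. Any $N\le n^{O(1)}$ bits can be broadcast in $O(1)$ supersteps at a cost of $O(N+P\log n)$ bits: spread them evenly, and then let every processor send its share to all the others.

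We use the following form of the Chernoff bound. If $X$ is a sum of independent variables in $[0,\mu]$ and $\mathbb{E}X\le M$, then
\begin{equation}\label{eq:chernoff}
\Pr[X\ge 6M]\le 2^{-6M/\mu}.
\end{equation}

\subsection{Candidates and Marked Positions}\label{sec:tools}

Given integer matrices $A,B,U$, call a triple $(i,j,k)$ \emph{live} if $A_{ij}+B_{jk}<U_{ik}$. The first lemma places the live triples in a small public set. It uses random sampling in the manner of Clarkson and Shor \cite{CS}, and its conclusion resembles that of the hypergraph container theorems \cite{BMS,ST}.

\begin{lemma}\label{lem:candidates}
Suppose that $U$ is public and that each pair $(i,k)$ lies in at most $\Delta$ live triples. Let $\Delta,t,\lambda$ be positive integers with $L=\Delta t^2\lambda\le n$. Except with probability $n^2e^{-\lambda}$, three broadcasts of $O(n^2/t)$ entries of $A$ and $B$, with their positions, produce public matrices $\uA\le A$ and $\uB\le B$ such that at most $3Ln^2$ triples satisfy
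\[
\uA_{ij}+\uB_{jk}<U_{ik}.
\]
\end{lemma}

We call these triples \emph{candidates}. Every live triple is a candidate.

\begin{proof}
Draw $\lceil n/(\Delta t)\rceil$ independent uniform indices, let $K_0$ be the set drawn, and broadcast these columns of $B$. The numbers
\[
\alpha_{ij}=\max_{k\in K_0}\,(U_{ik}-B_{jk})
\]
are now public. An entry with $A_{ij}<\alpha_{ij}$ lies in a live triple with $k\in K_0$, so there are at most $n|K_0|\Delta\le 2n^2/t$ such entries. Broadcast them. Then $\uA_{ij}=\min(A_{ij},\alpha_{ij})$ is public.

Fix $(i,j)$, and sort the indices $k$ by decreasing $U_{ik}-B_{jk}$. The sample misses the first $\Delta t\lambda$ of them with probability at most $e^{-\lambda}$. Assume that this happens for no pair $(i,j)$. Then each pair has fewer than $\Delta t\lambda$ indices $k$ with $\alpha_{ij}+B_{jk}<U_{ik}$. Adding the live triples, we find that at most $2\Delta t\lambda n^2$ triples satisfy
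\begin{equation}\label{eq:half}
\uA_{ij}+B_{jk}<U_{ik}.
\end{equation}

Let $\beta_{jk}$ be the $L$th largest of the $n$ public numbers $U_{ik}-\uA_{ij}$. An entry with $B_{jk}<\beta_{jk}$ lies in at least $L$ triples satisfying \eqref{eq:half}, so there are at most $2n^2/t$ such entries. Broadcast them, and put $\uB_{jk}=\min(B_{jk},\beta_{jk})$. A candidate either satisfies \eqref{eq:half} or has $U_{ik}-\uA_{ij}>\beta_{jk}$. The second case occurs fewer than $L$ times for each $(j,k)$.
\end{proof}

A semiring is \emph{idempotent} if $a+a=a$ for all $a$. The min-plus and Boolean semirings are idempotent. The \emph{positions} of a triple $(i,j,k)$ are $(i,j)$ in $A$, $(j,k)$ in $B$, and $(i,k)$ in $C$.

\begin{lemma}\label{lem:marked}
Suppose that a public set of $N$ positions is marked. Over an idempotent semiring, the processors can compute, for every $(i,k)$, the sum of the products $A_{ij}B_{jk}$ over all triples $(i,j,k)$ with a marked position. This takes $O(1)$ supersteps and a bandwidth cost of $O(n^2/P+N)$ entries.
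\end{lemma}

\begin{proof}
Split the indices into $P$ nearly equal intervals $I_p$. Give processor $p$ the rows and the columns of $A$ and $B$ with index in $I_p$, and broadcast the marked entries of $A$ and $B$. Processor $p$ can now handle the triples marked in $A$ with $k\in I_p$, those marked in $B$ with $i\in I_p$, and those marked in $C$ with $j\in I_p$. The first two groups yield $O(n^2/P)$ sums per processor and two per output position. The third yields at most $N$ partial sums per processor. To add these, divide the marked positions of $C$ evenly among the processors. Finally, send all results to the owners of the outputs. By idempotence, it does no harm if a triple is counted more than once.
\end{proof}

\subsection{Min-Plus Matrix Multiplication}\label{sec:minplus}

This section proves an upper bound of $O(n^2/P)$ words for nearly $w^3$ processors. Fredman \cite{Fredman} discovered that a min-plus product is determined by far fewer than $n^3$ comparisons. The method of Kane, Lovett, and Moran \cite{KLM} brings the number down to $O(n^2\log^2 n)$ by answering a random sample of comparisons and inferring half of the rest; see also \cite{HKLM}. We follow this plan. However, $\log^2 n$ comparisons per entry cost more than sending an entry of $\log n$ bits. Lemma~\ref{lem:candidates} will reduce the number of rounds of inference to $O(\log w)$, and Lemma~\ref{lem:infer} needs only $O(1)$ rough measurements per entry in each round.

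Given vectors $u_e\in\mathbb{R}^d$, say that a set $T$ of indices \emph{covers} $e$ if $u_e=\sum_{f\in T}c_fu_f$ with $\sum_f c_f^2\le1$. We recall a fact about the volumetric spanners of Hazan and Karnin \cite{HK}, with an exchange proof as in \cite{BMV}.

\begin{lemma}\label{lem:spanner}
Every finite set $S$ of at least $2d$ indices of nonzero vectors has a subset of size $2d$ that covers all of $S$.
\end{lemma}

\begin{proof}
Work in the span of these vectors, and put $M_T=\sum_{f\in T}u_fu_f^{\top}$. Choose $T\subseteq S$ of size $2d$ to maximize $\det M_T$. The maximum is positive. The least value of $\sum c_f^2$ in a representation of $u_e$ is $u_e^{\top}M_T^{-1}u_e$. If this exceeds $1$ for some $e\in S\setminus T$, then $T'=T\cup\{e\}$ has $\det M_{T'}>2\det M_T$. The $2d+1$ numbers $u_f^{\top}M_{T'}^{-1}u_f$ with $f\in T'$ sum to at most $d$, so one of them is less than $1/2$. Removing that $f$ multiplies the determinant by more than $1/2$, which contradicts the choice of $T$.
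\end{proof}

Now let $v_e\in\mathbb{R}^d$ be known vectors, let $\xi\in\mathbb{R}^d$ be unknown, and suppose that every $x_e=\langle v_e,\xi\rangle$ is nonzero. Suppose also that each $e$ has a fixed unknown \emph{scale} $\sigma_e$ with $0<\sigma_e\le|x_e|$. A \emph{measurement} of $e$ returns $\sigma_e$ and
\[
z_e=x_e/\sigma_e+\eta_e,
\]
where $\eta_e$ is a fresh independent error with mean zero and $|\eta_e|\le4/w$. For $w>4$, the numbers $z_e$ and $x_e$ have the same sign.

\begin{lemma}\label{lem:infer}
Let $E$ be a set of at least $16d$ indices, and measure a uniformly random subset $S\subseteq E$ of size $16d$. There is a rule that declares the sign of $x_e$ for at least half of the $e\in E$, and declares no wrong sign, except with probability $2^{-5d}+2|E|\exp(-w^2/288)$.
\end{lemma}

\begin{proof}
Put $u_e=v_e/\sigma_e$. We first show that $S$ covers half of $E$, by a sample compression argument \cite{LW}. Draw $S$ as a sequence without replacement, fix $2d$ places in the sequence, and condition on the set $T$ in those places. Note that $T$ covers its own elements. If $T$ covers less than half of $E$, then it covers the other $14d$ draws with probability at most $2^{-14d}$. There are $\binom{16d}{2d}\le2^{9d}$ choices of places. By Lemma~\ref{lem:spanner}, $S$ therefore covers at least half of $E$, except with probability $2^{-5d}$.

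The vectors $u_f$ with $f\in S$ are known after the measurements. For each $e\in E$ with $v_e$ in their span, write $v_e=\sum_{f\in S}c_fu_f$ with $r_e=(\sum c_f^2)^{1/2}$ as small as possible, and put $\hat x_e=\sum_f c_fz_f$. The rule declares the sign of $\hat x_e$ if $|\hat x_e|\ge r_e/2$.

We have $\hat x_e-x_e=\sum_f c_f\eta_f$, and the coefficients do not depend on the errors. Hoeffding's inequality gives
\[
\Pr\bigl[\,|\hat x_e-x_e|\ge r_e/3\,\bigr]\le2\exp(-w^2/288).
\]
If none of these events occurs, every declared sign is correct. Moreover, if $S$ covers $e$, then $r_e\le\sigma_e\le|x_e|$. Hence $|\hat x_e|>2r_e/3$, and the sign is declared.
\end{proof}

We next show how to carry out measurements on distributed data. Assume that
\[
\log n\le w\le n^{1/20},\qquad P=q^3,\qquad q\le w,
\]
and put $m=\lceil n/q\rceil$, so that $m\ge n/w$. Let the entries of $A$ and $B$ be integers in $[0,2^{2w})$. Each entry is stored by an independent uniformly random processor, its \emph{holder}, whose identity is public. Let $\cQ$ be a public list of at most $w^{32}n^2$ \emph{comparisons}, each with a nonzero value
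\begin{equation}\label{eq:comparison}
x_e=A_{ij}+B_{jk}-A_{ij'}-B_{j'k},
\end{equation}
such that no entry occurs in more than $nw^{16}$ comparisons. In a \emph{batch}, each processor chooses at most $32m^2$ comparisons, and no comparison is chosen twice.

The proof below combines the hashed binary search of Nisan \cite{Nisan} with a joint check of many hash tests. Feder, Kushilevitz, Naor, and Nisan \cite{FKNN} showed that such tests are cheaper to check jointly than one at a time.

\begin{lemma}\label{lem:batch}
In this setting there are scales $\sigma_e$, depending only on $e$, $A$, and $B$, with the following property. A batch chosen independently of the holders can be measured in $O(\log w)$ supersteps with a bandwidth cost of $O(m^2\log^2w)$ bits, except with probability $2^{-\Omega(w^2)}$. When the procedure succeeds, its results do not depend on the holders.
\end{lemma}

\begin{proof}
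Write $x_e=\sum_{a=1}^4x_{e,a}$ for the four signed terms in \eqref{eq:comparison}. The expected number of terms of the batch held by a given processor is at most $128m^2$. We have $m^2/(nw^{16})\ge w^2$. So by \eqref{eq:chernoff}, every processor holds $O(m^2)$ terms, except with probability $2^{-\Omega(w^2)}$.

Put $\tau=\lceil n^2/w^6\rceil$. We will use $O(\log w)$ supersteps. Each exchanges $O(\log w)$ bits per term, between its chooser and its holder, and a further $O(\tau w)$ bits per pair of processors. Since $P\tau w=O(m^2)$, this gives the stated cost.

\emph{Naming the comparisons.} Cut $\cQ$ into at most $\tau$ runs of length at most $w^{38}$. A chooser tells a holder which of its comparisons involve that holder by listing their offsets within each run, with a marker after each run.

\emph{Finding the scales.} For $0\le\ell\le2w$ put
\[
y_e(\ell)=\sum_{a=1}^4\lfloor x_{e,a}/2^\ell\rfloor,\qquad\text{so that}\qquad |y_e(\ell)-x_e/2^\ell|<4 .
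\]
Call $\ell$ \emph{small} if $|y_e(\ell)|\le8$. The level $2w$ is small. A fixed binary search therefore finds, in $O(\log w)$ tests, a small level $\ell$ such that either $\ell=0$ or $\ell-1$ is not small. This requires no monotonicity. Set $\sigma_e=2^\ell$. If $\ell\ge1$ then $|x_e|>5\cdot2^{\ell-1}$, and if $\ell=0$ then $|x_e|\ge1$. Thus
\[
\sigma_e\le|x_e|\le12\sigma_e .
\]

All comparisons perform their tests together, as follows. The chooser sends the holders the current level $\ell$ and a prime $p_e$, drawn independently and uniformly from the first $w^8$ primes above $17$. The holders return their terms of $y_e=y_e(\ell)$ modulo $p_e$. If the sum is congruent to no integer in $[-8,8]$, the level is not small. Otherwise that integer is the chooser's \emph{guess} $\hat y_e$. For a guess to be wrong, $p_e$ must divide one of at most $17$ nonzero integers of absolute value at most $2^{2w+3}$. This has probability $O(w^{-7})$. A chooser thus expects at most $\tau/6$ wrong guesses, and by \eqref{eq:chernoff} it makes at most $\tau$, except with probability $2^{-\tau}\le2^{-w^2}$.

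To correct them, fix a prime $\pi$ of $O(w)$ bits that exceeds both $2^{2w+4}$ and $|\cQ|$. Identify the comparisons with the residues $1,\dots,|\cQ|$ modulo $\pi$. The chooser tells the holders which comparisons have a guess. Each holder returns its own contribution to the sums
\[
\sum_{e\text{ with a guess}}y_e\,e^s \pmod \pi,\qquad 0\le s<2\tau .
\]
The chooser now knows these $2\tau$ sums for the vector $(y_e-\hat y_e)_e$, which has at most $\tau$ nonzero coordinates. Any $2\tau$ columns of the Vandermonde matrix $(e^s)$ are independent, so the sums determine this vector modulo $\pi$, and Reed--Solomon decoding finds it. Since $|y_e-\hat y_e|<\pi/2$, the chooser learns the true outcome of every test.

\emph{Finding the values.} The chooser sends $\log\sigma_e$. Each number $wx_{e,a}/\sigma_e$ is rounded by its holder to an adjacent integer, at random and without bias, and is returned modulo $24w+9$. The sum $Y_e$ of the four rounded numbers has $|Y_e|\le12w+4$, so the chooser recovers it exactly. Then $z_e=Y_e/w$ is a measurement. We take the coins for the rounding from shared random bits reserved for that term and that batch. Hence neither $\sigma_e$ nor $z_e$ depends on the holders.
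\end{proof}

\begin{theorem}\label{thm:minplus}
Let $\log n\le w\le n^{1/20}$ and $P\le w^3$. The min-plus product of two $n\times n$ matrices with integer entries in $[0,2^w)$ can be computed, with high probability, in $O(\log^2w)$ supersteps and with a bandwidth cost of
\[
O\left(\frac{n^2}{P}+\frac{\log^3w}{w}\cdot\frac{n^2}{P^{2/3}}\right)
\]
words of $w$ bits. For $P\le w^3/\log^9w$ this is $O(n^2/P)$.
\end{theorem}

\begin{proof}
By working on only $\lfloor P^{1/3}\rfloor^3\ge P/8$ processors, we may assume that $P=q^3$. Replace $A_{ij}$ by $nA_{ij}+j$ and $B_{jk}$ by $nB_{jk}$. The entries are now less than $2^{2w}$, and for each $(i,k)$ the sums $A_{ij}+B_{jk}$ are distinct. The original product is obtained by dividing by $n$ and rounding down.

\emph{Step 1: candidates.} Draw $\lceil n/w^3\rceil$ independent uniform indices, let $J_0$ be the set drawn, and broadcast these columns of $A$ and rows of $B$. Put
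\[
U_{ik}=1+\min_{j\in J_0}(A_{ij}+B_{jk}).
\]
The minimizing triple of every pair $(i,k)$ is live. A pair has more than $w^5$ live triples only if the sample misses its $w^5$ smallest sums, which has probability at most $\exp(-w^2)$. Apply Lemma~\ref{lem:candidates} with $\Delta=w^5$, $t=w^3$, and $\lambda=w^2$. This gives a public set of at most $3w^{13}n^2$ candidates, at a cost of $O(n^2/w^3)=O(n^2/P)$ words.

\emph{Step 2: heavy pairs.} Call $(i,k)$ \emph{heavy} if it has more than $w^{16}$ candidates, and \emph{light} otherwise. There are at most $3n^2/w^3$ heavy pairs. Mark their positions in $C$, and compute these outputs by Lemma~\ref{lem:marked} with $O(n^2/P)$ words.

Let $\cQ$ list one comparison \eqref{eq:comparison} for every two candidates of the same light pair. It has the properties required for Lemma~\ref{lem:batch}. Send every entry to its random holder. By \eqref{eq:chernoff} this costs $O(n^2/P)$ words.

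\emph{Step 3: subcubes.} Split the indices into $q$ intervals of length at most $m$, and label the processors by triples $(I,J,K)$ of intervals. Processor $(I,J,K)$ is responsible for the comparisons with $i\in I$, $j,j'\in J$, and $k\in K$. There are at most $w^{32}m^2$ of them, and they are known linear forms in at most $d=2m^2$ entries. While at least $16d$ of them are undecided, the processor applies Lemma~\ref{lem:infer}, which halves their number with one batch. It then measures all that remain. The processors do this simultaneously, in $O(\log w)$ batches. Processor $(I,J,K)$ now knows, for every light pair in $I\times K$, its best candidate with $j\in J$, if there is one.

\emph{Step 4: winners.} Divide the pairs in $I\times K$ evenly among the $q$ processors $(I,\cdot,K)$. Send each best candidate to the processor in charge of its pair, as an index of $O(\log w)$ bits into the public list of that pair's candidates. This costs $O(m^2\log w)$ bits. A knockout tournament of $\lceil\log q\rceil$ batches finds the minimizing triple of every light pair. Fetch its two entries from their holders, and send their sum to the owner of the output. Each processor makes $O(n^2/P)$ requests. Each entry is requested at most $n$ times, so by \eqref{eq:chernoff} each holder also receives $O(n^2/P)$ requests.

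It remains to check that the batches and requests are independent of the holders. Consider the ideal run in which every batch returns the scales and values defined in the proof of Lemma~\ref{lem:batch}. Its batches and requests do not depend on the holders, so all the estimates above apply to it. The real run agrees with it until a batch fails. There are $n^{O(1)}$ failure events, each of probability $2^{-\Omega(w^2)}$, and $n\le2^w$. The $O(\log w)$ batches take $O(\log^2w)$ supersteps and $O(m^2\log^3w)$ bits, which gives the second term of the bound.
\end{proof}

\subsection{Boolean Matrix Multiplication}\label{sec:boolean}

This section proves an upper bound of $O(n^2/P)$ bits for Boolean matrices, and for any fixed finite idempotent semiring. A single bit cannot be shortened, so a different idea is needed. Bansal and Williams \cite{BW} used triangle removal to speed up sequential Boolean multiplication. We apply it to the public graph of candidates. Recall the lemma of Ruzsa and Szemer\'edi \cite{RS}, with the bound due to Fox.

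\begin{lemma}[\cite{Fox}]\label{lem:removal}
For $0<\varepsilon\le1/2$ there is a $\delta>0$, with $1/\delta$ at most a tower of twos of height $O(\log(1/\varepsilon))$, such that every graph with $N$ vertices and at most $\delta N^3$ triangles can be made triangle-free by deleting at most $\varepsilon N^2$ edges.
\end{lemma}

\begin{theorem}\label{thm:boolean}
There is a constant $c>0$ such that the following holds for every fixed finite idempotent semiring. If $P\le2^{c\log^*n}$, then the product of two $n\times n$ matrices can be computed, with high probability, in $O(1)$ supersteps and with a bandwidth cost of $O(n^2/P)$ bits.
\end{theorem}

\begin{proof}
Let $t=\lceil n^{1/10}\rceil$. Draw $\lceil n/t\rceil$ independent uniform indices, let $J_0$ be the set drawn, and broadcast these columns of $A$ and rows of $B$. The matrix $V_{ik}=\sum_{j\in J_0}A_{ij}B_{jk}$ is then public.

Fix two elements $a,b$ of the semiring, and define three integer matrices with entries in $\{0,1\}$ by
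\[
A'_{ij}=0\iff A_{ij}=a,\qquad B'_{jk}=0\iff B_{jk}=b,\qquad U'_{ik}=1\iff V_{ik}+ab\ne V_{ik}.
\]
A triple is live for $A',B',U'$ exactly when all three conditions hold. If $(i,k)$ has more than $t^2$ live triples, then more than $t^2$ indices $j$ have $(A_{ij},B_{jk})=(a,b)$, and by idempotence none of them was sampled. This has probability at most $e^{-t}$. We may therefore apply Lemma~\ref{lem:candidates} with $\Delta=t^2$ and $\lambda=t$. It gives public matrices $\uA',\uB'$ with $O(n^{5/2})$ candidates. All the broadcasts together cost $O(n^{1.9}\log n)=O(n^2/P)$ bits.

Form a public tripartite graph on $3n$ vertices, with an edge $ij$ when $\uA'_{ij}\le0$, an edge $jk$ when $\uB'_{jk}\le0$, and an edge $ik$ when $U'_{ik}=1$. Every live triple is a triangle, and every triangle is a candidate. Take $\varepsilon=1/(2P)$ in Lemma~\ref{lem:removal}. If $c$ is small enough, the tower has height at most $\frac12\log^*n$, so $1/\delta\le\log n$. Hence $O(n^2/P)$ edges meet all the triangles, and every family of edge-disjoint triangles has size $O(n^2/P)$. Each processor finds the same maximal such family by a greedy search, and marks the positions that correspond to its edges. By maximality, every live triple has a marked position.

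Do this for all of the constantly many pairs $(a,b)$. A triple with no marked position then satisfies $V_{ik}+A_{ij}B_{jk}=V_{ik}$. The product is therefore the sum of $V$ and the matrix computed by Lemma~\ref{lem:marked}, with $N=O(n^2/P)$.
\end{proof}

\section{Ranges of Perfect Bandwidth Scaling}\label{sec:scaling}

We now show that the costs above cannot be improved, and that they carry over to the corresponding graph problems (see Table~\ref{tbl:summary}). The lower bound uses multiplication by a permutation matrix to force the transfer of data. A similar argument appears in \cite{GSV}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||c|c|}\hline
 & Min-plus ($w$-bit words) & Boolean (bits)\\ \hline\hline
Classical algorithms & $\Theta(n^2/P^{2/3})$ & $\Theta(n^2/P^{2/3})$\\ \hline
All randomized algorithms & $\Theta(n^2/P)$ & $\Theta(n^2/P)$\\ \hline
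Proved for $P$ from a constant to & $w^3/\log^9w$ & $2^{c\log^*n}$\\ \hline
Attaining algorithm & Theorem~\ref{thm:minplus} & Theorem~\ref{thm:boolean}\\ \hline
\end{tabular}
\caption{Bandwidth cost of matrix multiplication with balanced layouts and unrestricted local memory. The first row is for load-balanced algorithms that communicate semiring elements \cite{ACS,BDHLS}. The second is proved here, with local computation not counted and with $\log n\le w\le n^{1/20}$ in the min-plus case.}
\label{tbl:summary}
\end{table}

\begin{theorem}\label{thm:lower}
Suppose that the layout is fixed, that each processor starts with at most $\kappa n^2/P$ entries of $A$ and $B$, and that $P\ge8\kappa^2$. If an algorithm computes the min-plus product of matrices with entries in $[0,2^w)$ within a bandwidth cost of $R$ bits, with probability at least $2/3$ on every input, then $R\ge wn^2/(8P)-2$. For the Boolean product, $R\ge n^2/(8P)-2$.
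\end{theorem}

\begin{proof}
Fix a processor that delivers at least $n^2/P$ outputs. Call a row of $A$, or a column of $B$, \emph{rich} if this processor starts with more than half of it. There are at most $2\kappa n/P$ rich rows and at most $2\kappa n/P$ rich columns. So at most $4\kappa^2n^2/P^2\le n^2/(2P)$ of its outputs $(i,k)$ have both row $i$ and column $k$ rich. By symmetry, we may assume that at least $n^2/(4P)$ of its outputs lie in columns that are not rich.

Let $A_{ij}=0$ if $j\equiv i+s\pmod n$, and $A_{ij}=2^w-1$ otherwise. Then $C_{ik}=B_{i+s,k}$. Averaging over $s$ gives a shift for which at least $n^2/(8P)$ of the processor's outputs are distinct entries of $B$ that it does not hold. Choose $B$ uniformly at random, and condition on the processor's own entries and on the random bits. It can receive fewer than $2^{R+1}$ different strings, and it must produce at least $wn^2/(8P)$ uniform bits. Hence $2^{R+1-wn^2/(8P)}\ge2/3$. In the Boolean case take $A$ to be the permutation matrix of the shift.
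\end{proof}

\begin{corollary}\label{cor:apsp}
Let $\log n\le w\le n^{1/24}$ and $P\le w^3/\log^9w$. All distances in a directed graph with $n$ vertices and integer weights in $[0,2^w)$ can be computed, with high probability, with a bandwidth cost of $O(n^2/P)$ words. For every balanced layout this is optimal up to a constant factor once $P$ exceeds a constant.
\end{corollary}

\begin{proof}
Give missing edges weight $n2^w$, set the diagonal to zero, and pad the order to a power of two. Store column $j$ on processor $j\bmod P$. We use the standard recursion (see \cite{SBD}) that obtains the distance matrix of order $\nu$ from two recursive calls, six min-plus products, and two entrywise minima, all of order $\nu/2$. All operands are at most $n2^w<2^{3w}$.

Stop the recursion at depth $\lceil\log P\rceil$. Every product then has order at least $n/(2P)\ge(3w)^{20}$, and its blocks are balanced. Theorem~\ref{thm:minplus} applies with word length $3w$, so the products at depth $h$ cost $O(2^h(n/2^h)^2/P)$ words. These costs sum to $O(n^2/P)$. The at most $2P$ base cases have order $O(n/P)$. Solving each on a single processor costs $O(n^2/P)$ words in all.

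For the lower bound, the distances from the first layer to the third in a graph with three layers form a min-plus product of order $\lfloor n/3\rfloor$. Apply Theorem~\ref{thm:lower}.
\end{proof}

\begin{corollary}\label{cor:closure}
There is a constant $c'>0$ such that, for $P\le2^{c'\log^*n}$, the transitive closure of a directed graph with $n$ vertices can be computed, with high probability, with a bandwidth cost of $O(n^2/P)$ bits. For every balanced layout this is optimal up to a constant factor once $P$ exceeds a constant.
\end{corollary}

\begin{proof}
Use the same recursion over the Boolean semiring. Every product has order $\nu\ge\sqrt n$, so $\log^*\nu\ge\log^*n-1$, and Theorem~\ref{thm:boolean} applies if $c'=c/2$. The lower bound again follows from a graph with three layers.
\end{proof}

Both ranges are unbounded. Consequently, none of these four problems has a lower bound of $\Omega(g(P)\,n^2/P)$, with $g(P)\to\infty$, that holds for all randomized algorithms whenever $n$ is large in terms of $P$. The memory-independent bound of \cite{BDHLS} has this form, with $g(P)=P^{1/3}$. Its restriction on the algorithm therefore cannot be dropped.

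\section{Extensions and Open Problems}\label{sec:open}

The range in Theorem~\ref{thm:boolean} is limited by the removal lemma, and better bounds for that lemma would extend it. This route cannot go beyond $P=2^{O(\sqrt{\log n})}$, since there are graphs with $n^2/2^{O(\sqrt{\log n})}$ edge-disjoint triangles and no others \cite{RS}. The range in Theorem~\ref{thm:minplus} is limited by Step 3, which budgets at least one bit for each entry of each subcube. That alone amounts to $n^2/P$ words at $P=w^3$. We do not know whether either product can be computed with cost $O(n^2/P)$ when $P$ is a fixed power of $n$.

In our algorithms every processor computes the whole set of candidates by itself. It is open whether the same bandwidth can be achieved with $O(n^3/P)$ local work, and whether it can be achieved deterministically. The min-plus algorithm also reads the binary digits of the weights, so it does not apply to real numbers that can only be added and compared.

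Finally, both algorithms discard most triples because their products are absorbed by a sampled partial sum. Nothing is absorbed in this way over a field. Our results thus leave open whether matrix multiplication over a field obeys a memory-independent bound for all algorithms.

\end{document}
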